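\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d_{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\vev}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Rea}{Re}
\allowdisplaybreaks

\title{Eigenvectors of the quartic SYK model at nonzero energy density converge to the Porter-Thomas distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

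\begin{document}
\maketitle

\begin{abstract}
The Porter-Thomas distribution was proposed as the law of the components of a complicated many-body eigenvector. It has been established for Wigner matrices, and recently for the outputs of random quantum circuits. We prove it for eigenvectors of a time-independent Hamiltonian with two-body interactions, the quartic Sachdev-Ye-Kitaev (SYK) model. Specifically, consider an eigenvector of the model on $N$ Majorana fermions whose energy density stays bounded away from zero. As $N\to\infty$, the rescaled probability of a fixed bitstring in the occupation basis converges to the Porter-Thomas distribution in total variation distance, and the histogram of a single sample converges weakly in probability. In a parity sector of dimension $D$, this covers the $D^{1-\eta}$ lowest and highest eigenvectors for every fixed $\eta>0$. It gives no rate, and it does not cover the center of the spectrum, where most eigenvalues lie. The main step holds throughout the spectrum: with high probability, no eigenvector has macroscopic order in any quadratic observable, even one chosen with knowledge of the eigenvector. The proof uses a fourth moment theorem, the interference of two copies of the eigenvector, and a Dyson equation that holds in operator norm.
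\end{abstract}

\section{Introduction}

Porter and Thomas introduced their distribution to describe the widths of neutron resonances \cite{PT56}. Their hypothesis was that an eigenvector of a strongly interacting system has Gaussian amplitudes on simple configurations. For complex amplitudes, this makes the probabilities exponentially distributed. The same law now serves as a benchmark for random circuit sampling. Sen and Hunter-Jones \cite{SH26} and Hung \cite{Hun26} recently proved that brickwork circuits of polynomial depth reach it in total variation (TV) distance. Their proofs combine invariance under a small group of gates with a large number of matching moments, which are obtained by increasing the depth. An eigenvector of a fixed Hamiltonian has no depth to increase. Random matrix theory gives Gaussian eigenvectors for Wigner matrices \cite{BY17}, but these have about $D^2$ random parameters in dimension $D$, while a fermionic Hamiltonian with two-body interactions has only $\mathrm{polylog}(D)$. The two-body random ensembles \cite{FW70,BF71} were introduced to test the predictions of random matrix theory on such Hamiltonians, and the SYK model \cite{SY93,Kit15,MS16} is their Majorana version. This leads to the following question.
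\begin{center}
\emph{Do the eigenvectors of a Hamiltonian with random two-body interactions\\ follow the Porter-Thomas distribution?}
\end{center}
We show that they do in the quartic SYK model, at every nonzero energy density. We normalize the model so that its spectrum has width of order $N$.

\begin{theorem}\label{thm:main}
Let $H$ be the quartic SYK Hamiltonian on $N=2n$ Majorana fermions (Definition~\ref{def:syk}). Let $E_1\le\dots\le E_D$ be its eigenvalues in the even sector, where $D=2^{n-1}$, and let $\psi_k$ be a uniformly random unit vector in the even eigenspace of $E_k$. Suppose that $k=k(N)$ satisfies
\begin{equation}\label{eq:hyp}
\Pr\big[|E_k|\ge\eps N\big]\to1
\end{equation}
for some fixed $\eps>0$. For a bitstring $x$ of even weight, let $W_x=D|\vev{x|\psi_k}|^2$. Then, as $N\to\infty$:
\begin{enumerate}
\item[(i)] $\dtv(W_x,\mathrm{Exp}(1))\to0$, uniformly in $x$;
\item[(ii)] in probability, $\frac1D\sum_x\delta_{W_x}$ converges weakly to $\mathrm{Exp}(1)$, and $D\sum_x|\vev{x|\psi_k}|^4\to2$.
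\end{enumerate}
Condition \eqref{eq:hyp} holds whenever $\min(k,D+1-k)\le D^{1-\eta}$ for some fixed $\eta>0$. In particular, it holds for the ground state of the sector.
\end{theorem}

The main step is a form of eigenstate thermalization that needs no condition on the energy.

\begin{theorem}\label{thm:eth}
For the quartic SYK Hamiltonian $H$,
\begin{equation}
\frac1N\,\sup_{\psi}\ \sup_{u}\ \Big\|\sum_{a<b}u_{ab}\gamma_a\gamma_b\,\psi\Big\|^2\longrightarrow0
\end{equation}
in probability, where $\psi$ ranges over all unit eigenvectors of $H$ and $u$ over all complex coefficients with $\sum_{a<b}|u_{ab}|^2=1$.
\end{theorem}

Thus, in every eigenvector, all but $o(N)$ natural occupation numbers are $\frac12+o(1)$, and there is no off-diagonal long-range order in the sense of Yang \cite{Yan62}. It is essential here that $u$ may depend on $H$ and $\psi$.

We briefly review related work. Porter-Thomas statistics in the center of the SYK spectrum have been derived by non-rigorous field theory \cite{MMA19}. In finite two-body ensembles, deviations have been observed, most clearly toward the edges of the spectrum \cite{KP00}. On the rigorous side, Benigni and Cipolloni \cite{BC26} and He \cite{He26} prove delocalization bounds for SYK eigenvectors, and Nanda and Wang \cite{NW26} prove a volume law for their entanglement. We are not aware of an earlier proof that identifies the limiting law of the components. Several of these bounds rest on the invariance of the model under rotations of the fermions. This invariance alone cannot give either of our theorems. The quadratic SYK model shares it, and its eigenvectors are random Gaussian states, whose probabilities are asymptotically log-normal \cite{Lam26}.

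Our use of two copies comes from fermion sampling. Oszmaniec, Dangniam, Morales and Zimbor\'as \cite{ODMZ22} express the collision probability through a projector on two copies. In the number-conserving case, Cao, Tang and Eisert \cite{CTE26} write it as an integral over a beam splitter angle. They also derive the Porter-Thomas law for certain product inputs, by computing all moments.

\subsection{Technical Overview}

The starting point is an observation used in \cite{SH26,Hun26}: invariance under a small gate writes an output probability as a marginal times an independent Beta variable. We apply it to $\binom n2$ different gates and average. With Stein's method, this shows that the second moment of $W_x$ alone controls the TV distance (Theorem~\ref{thm:fourth}). This is an analogue of the fourth moment theorem for Wiener chaos \cite{NP05,NP09} and of Meckes's bound for Laplace eigenfunctions \cite{Mec09}.

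The second moment is an integral of the amplitude $\chi(\theta)$ for two copies of $\psi$ to pass unchanged through a beam splitter of angle $\theta$. We need $\chi(\theta)\approx\cos^N\theta$ on $[0,\pi/8]$, and we prove this separately for small and for large angles.

\begin{lemma}[Informal version of Lemmas~\ref{lem:small} and \ref{lem:large}]
If a state of definite parity has no macroscopic quadratic order, then $\chi(\theta)=\cos^N\theta+o(1)$ for $\theta=O(N^{-1/2})$. For an even SYK eigenvector with energy of order $N$, with high probability $\chi(\theta)=O(1/(N\theta^2))$ for $\theta\le\pi/8$.
\end{lemma}

The second bound holds because the beam splitter shifts the energy by about $N\theta^2$, while it spreads the energy by only $\sqrt N\theta$.

It remains to prove Theorem~\ref{thm:eth}. We show that quadratic order decays, on time average, from \emph{every} initial state. An eigenvector does not evolve, so it cannot have such order. There are three ingredients.
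\begin{itemize}
\item The averaged anticommutator of the fermions obeys a Dyson equation in operator norm (Lemma~\ref{lem:dyson}). This rules out order carried by persistent modes.
\item A Hilbert space of dimension $2^n$ is too small for a state to be ordered in many independent modes of every fermion (Lemma~\ref{lem:entropy}). This rules out order carried by modes that disperse. We first prove it for a random observable.
\item The relevant operator norms are so concentrated that we can take a union bound over all quadratic observables (Lemma~\ref{lem:uniform}). This is the step that fails for the quadratic model.
\end{itemize}

We leave two questions open. The first is whether Theorem~\ref{thm:main} holds for $|E_k|=o(N)$, a window that contains most eigenvectors. Only our bound at large angles uses the energy. The second is the rate of convergence, which is lost in a compactness argument.

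\section{Preliminaries}\label{sec:prelim}

Throughout, $N=2n$ is large and $D=2^{n-1}$. Constants $C$ do not depend on $N$, but may depend on parameters declared to be fixed. We write $|u|$ for the Euclidean norm of an array, and $\Top(X)$ for the largest eigenvalue of $(X+X^\dagger)/2$.

The Majorana operators $\gamma_1,\dots,\gamma_N$ are Hermitian operators on $\mathbb C^{2^n}$ with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$. The occupation basis $|x\rangle$, $x\in\{0,1\}^n$, diagonalizes the operators $Z_j=-i\gamma_{2j-1}\gamma_{2j}$. The parity is $\Pi=\prod_jZ_j$, and a vector is even if $\Pi\psi=\psi$. For $S=\{a_1<\dots<a_k\}$, let $\gamma_S=i^{k(k-1)/2}\gamma_{a_1}\cdots\gamma_{a_k}$. These Hermitian unitaries form an orthogonal basis of the operators, and
\begin{equation}\label{eq:sign}
\gamma_S\gamma_{S'}=(-1)^{|S||S'|+|S\cap S'|}\gamma_{S'}\gamma_S\,.
\end{equation}
For $X=\sum_Su_S\gamma_S$, we write $X_{[T]}=\sum_{S\supseteq T}u_S\gamma_S$.

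\begin{definition}[SYK model]\label{def:syk}
Let $g_I$, $I\in[N]^4$, be independent standard Gaussians. For $I=(a,b,c,d)$, let $\Gamma_I=\gamma_a\gamma_b\gamma_c\gamma_d$ if the four indices are distinct, and $\Gamma_I=0$ otherwise. The quartic SYK Hamiltonian is
\begin{equation}
H=N^{-3/2}\sum_Ig_I\Gamma_I=\sum_{a,b,c,d}J_{abcd}\,\gamma_a\gamma_b\gamma_c\gamma_d\,,
\end{equation}
where $J$ is the antisymmetrization of $N^{-3/2}g$.
\end{definition}

Up to scale, this is the usual model with one Gaussian coupling for each set of four fermions. By the Porter-Thomas distribution we mean $\mathrm{Exp}(1)$, which has density $e^{-w}$ on $[0,\infty)$.

For each $O\in\mathrm O(N)$ there is a unitary $U$ with $U\gamma_aU^\dagger=\sum_bO_{ba}\gamma_b$, and $UHU^\dagger$ has the same law as $H$. The group $\mathrm{Spin}(N)$, generated by the unitaries $e^{t\gamma_a\gamma_b}$ with $a\ne b$, implements $\mathrm{SO}(N)$ and preserves parity.

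For a unit vector $\psi$, define
\begin{equation}
B_k=\sum_{|S|=k}\vev{\psi|\gamma_S|\psi}^2\,,\qquad
\lambda_k=\sup_{|u|=1}\Big\|\sum_{|S|=k}u_S\gamma_S\psi\Big\|^2\,,\qquad\lambda=\lambda_2\,.
\end{equation}
These are invariant under $\mathrm{Spin}(N)$. Theorem~\ref{thm:eth} says that $\lambda=o(N)$ for all eigenvectors. Since $\lambda_k$ is the norm of the Gram matrix of the vectors $\gamma_S\psi$, any vectors $\phi_S$ and $\Phi$ satisfy
\begin{equation}\label{eq:bessel}
\Big\|\sum_{|S|=k}\phi_S\otimes\gamma_S\psi\Big\|^2\le\lambda_k\sum_{|S|=k}\|\phi_S\|^2\,,\qquad
\sum_{|S|=k}\big\|(1\otimes\langle\psi|\gamma_S)\Phi\big\|^2\le\lambda_k\|\Phi\|^2\,.
\end{equation}

\begin{definition}[Beam splitter]
On two copies of the system, $\alpha_a=\gamma_a\otimes1$ and $\beta_a=\Pi\otimes\gamma_a$ form $2N$ Majorana operators. Let $\Lambda=\sum_a\alpha_a\beta_a$ and
\begin{equation}
V_\theta=e^{\theta\Lambda}=\prod_a(\cos\theta+\sin\theta\,\alpha_a\beta_a)\,.
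\end{equation}
For a unit vector $\psi$ of definite parity, let $\Xi=\psi\otimes\psi$ and $\chi(\theta)=\vev{\Xi|V_\theta|\Xi}$.
\end{definition}

Bounds like those in the next lemma are known \cite{HO22,ACKK24,NW26}. We include a short proof.

\begin{lemma}\label{lem:basic}
Let $\psi$ be a unit vector of definite parity.
\begin{enumerate}
\item[(a)] $\chi(\theta)=\sum_{k\ \mathrm{even}}B_k\cos^{N-k}\theta\sin^k\theta$. This function is even and has period $\pi/4$.
\item[(b)] $\sum_kw^kB_k\le(1+w^2)^n$ for $w\ge0$, and $B_k\le2N^{k/2}$.
\item[(c)] If $|u|=1$, then $\|\sum_{|S|=k}u_S\gamma_S\|^2$ is at most $4N^{\lceil k/2\rceil}$. It is at most $2$ for $k=1$, and at most $26N$ for $k=3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product $\prod_{a\in S}\alpha_a\beta_a$ is a unitary tensored with $\gamma_S$, and it equals $\gamma_S\otimes\gamma_S$ when $|S|$ is even. Odd monomials have expectation zero. This gives the formula in (a). Purity gives $\sum_kB_k=2^n$, so $\chi(\pi/4)=1$. Since $V_\theta$ is unitary, $V_{\pi/4}\Xi=\Xi$, which gives the period. For (b), use $\chi(\theta)\le1$ with $\tan\theta=w$, and then take $w=N^{-1/2}$.

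For (c), let $X=\sum u_S\gamma_S$. At the cost of a factor $2$, we may assume that $u$ is real. If $k$ is even, then $X$ commutes with $\Pi$, so its norm is attained on a state of definite parity, and $\|X\|^2\le2N^{k/2}$ by (b). If $k$ is odd, group the terms by their first index and apply Cauchy--Schwarz and the bound for $k-1$. If $k=1$, then $X^2=1$. If $k=3$, then
\begin{equation}
\sum_T(-1)^{|T|}X_{[T]}^2=\sum_{S\cap S'=\emptyset}u_Su_{S'}\gamma_S\gamma_{S'}=0
\end{equation}
by Eq.~\eqref{eq:sign}. Hence $X^2\le\sum_{|T|=1}X_{[T]}^2+\sum_{|T|=3}X_{[T]}^2\le12N+1$, using the bound for $k=2$.
\end{proof}

\subsection{Total variation bound in terms of the second moment}

\begin{theorem}[Fourth moment theorem]\label{thm:fourth}
Let $\psi$ be any even unit vector, let $U$ be Haar random in $\mathrm{Spin}(N)$, and let $W_x=D|\vev{x|U|\psi}|^2$ for $x$ of even weight. Then
\begin{equation}\label{eq:fourth}
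\dtv(W_x,\mathrm{Exp}(1))^2\le\Big(\frac12+\frac2{n-1}\Big)\E W_x^2-1\,.
\end{equation}
Moreover, $\E W_x^2\le2+C\Delta(\psi)$, where
\begin{equation}
\Delta(\psi)=\sqrt N\int_0^{\pi/8}\big(\chi(\theta)-\cos^N\theta\big)\,d\theta\ \ge0\,.
\end{equation}
\end{theorem}

\begin{proof}
The operator $\gamma_{2j}\gamma_{2k}\in\mathrm{Spin}(N)$ flips bits $j$ and $k$, up to a phase. So the law of the family $(W_x)$ is translation invariant, and $\E W_x=1$.

Let $x'$ differ from $x$ in bits $j$ and $k$. The three bilinears in $\gamma_{2j-1},\gamma_{2j},\gamma_{2k}$ preserve the span of $|x\rangle$ and $|x'\rangle$, and they generate $\mathrm{SU}(2)$ on it. Hence, given $W_x+W_{x'}=r$, the variable $W_x$ is uniform on $[0,r]$. Integration by parts gives $\E f(W_x)=\E[W_{x'}f'(W_x)]$ for every locally Lipschitz $f$ with $f(0)=0$. Let $\overline W_x$ be the average of $W_{x'}$ over all $\binom n2$ choices of $x'$. Then
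\begin{equation}\label{eq:stein}
\E f(W_x)=\E\big[\overline W_xf'(W_x)\big]\,.
\end{equation}

We use the Stein equation for the exponential law \cite{CFR11}. Let $Z\sim\mathrm{Exp}(1)$, let $h$ be the indicator of a Borel set, and put $f(w)=\E h(Z)-\E h(w+Z)$. Then $f(0)=0$, and $f'(w)=h(w)-\E h(w+Z)$ lies in $[-1,1]$. Also $f'-f=h-\E h(Z)$. So Eq.~\eqref{eq:stein} gives $\E h(W_x)-\E h(Z)=\E[(1-\overline W_x)f'(W_x)]$, and therefore
\begin{equation}
\dtv(W_x,\mathrm{Exp}(1))^2\le\E\overline W_x^2-1\,.
\end{equation}
The map $W\mapsto\overline W$ is diagonal in the Fourier basis of the cube. Its eigenvalues are $\nu=\frac{(n-2r)^2-n}{n(n-1)}\in[-\frac1{n-1},1]$ for $0\le r\le n$, and they satisfy $\nu^2\le\nu+\frac2{n-1}$. By translation invariance,
\begin{equation}
\E\overline W_x^2\le\E[W_x\overline W_x]+\tfrac2{n-1}\E W_x^2\,.
\end{equation}
Eq.~\eqref{eq:stein} with $f(w)=w^2/2$ gives $\E[W_x\overline W_x]=\frac12\E W_x^2$. This proves Eq.~\eqref{eq:fourth}.

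For the second claim, note that $\E\vev{U\psi|\gamma_S|U\psi}^2=B_k/\binom Nk$ whenever $|S|=k$. Apply Parseval's identity to the distribution of $x$, whose Fourier coefficients are expectations of products of the $Z_j$. This gives
\begin{equation}
\E W_x^2=\frac12\sum_{r=0}^n\frac{\binom nr}{\binom N{2r}}B_{2r}
=\frac1{2I_N}\int_0^{\pi/2}\chi(\theta)\,d\theta=\frac2{I_N}\int_0^{\pi/8}\chi(\theta)\,d\theta\,,
\end{equation}
where $I_N=\int_0^{\pi/2}\cos^N\theta\,d\theta\ge1/(C\sqrt N)$. The second equality is the Beta integral, and the third is Lemma~\ref{lem:basic}(a). The term $\cos^N\theta$ contributes at most $2$.
\end{proof}

\section{Combined bound}\label{sec:combined}

In this section we deduce Theorem~\ref{thm:main} from the bounds on $\chi$ in Section~\ref{sec:two} and from Theorem~\ref{thm:eth}, which is proved in Sections~\ref{sec:classical} and \ref{sec:order}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
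Let $\psi$ be an even unit eigenvector with energy $|E|\ge\eps N$, and let $L\ge1$. We split the integral defining $\Delta(\psi)$ into two parts.
\begin{itemize}
\item $\theta\le L/\sqrt N$: by Lemma~\ref{lem:small}, this part contributes at most $CL^9\sqrt{\lambda/N}$.
\item $L/\sqrt N\le\theta\le\pi/8$: on the event of Lemma~\ref{lem:large}, this part contributes at most $C/(\eps^2L)$.
\end{itemize}
Taking $L=(4N/\lambda)^{1/20}$ gives $\Delta(\psi)\le C(\lambda/N)^{1/20}$. By Theorem~\ref{thm:eth} and condition \eqref{eq:hyp}, there is a sequence $\delta_N\to0$ such that the event
\begin{equation}
\Omega=\{\Delta(\psi_k)\le\delta_N\,,\ \lambda(\psi_k)\le\delta_NN\}
\end{equation}
has probability tending to one.

Let $U$ be an independent Haar random element of $\mathrm{Spin}(N)$. Since $UHU^\dagger$ has the law of $H$, the vector $U\psi_k$ has the law of $\psi_k$. So we may define $W_x$ using $\phi=U\psi_k$. Conditioning on $\psi_k$ and applying Theorem~\ref{thm:fourth},
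\begin{equation}
\dtv(W_x,\mathrm{Exp}(1))\le C\sqrt{\delta_N+1/N}+\Pr[\Omega^c]\,.
\end{equation}
This proves (i).

For (ii), let $h$ be continuously differentiable with $|h|,|h'|\le1$, and let $F(U)=\frac1D\sum_xh(W_x)$. This is a function on $\mathrm{SO}(N)$. Its derivative along the rotation $e^{t\gamma_a\gamma_b/2}$ is $\Rea\vev{\phi'|\gamma_a\gamma_b|\phi}$, where $\vev{x|\phi'}=h'(W_x)\vev{x|\phi}$. Since $\|\phi'\|\le1$, the squares of these derivatives over $a<b$ sum to at most $\lambda(\psi_k)$. The corresponding Laplacian on $\mathrm{SO}(N)$ has spectral gap $N-1$, so
\begin{equation}
\mathrm{Var}_U\,F\le\lambda(\psi_k)/(N-1)\,.
\end{equation}
On $\Omega$ this tends to zero, and $\E_UF\to\int_0^\infty h(w)e^{-w}dw$ by Theorem~\ref{thm:fourth}. This proves the weak convergence.

Let $m=\frac1D\sum_xW_x^2$. The weak convergence implies $\E(2-m)_+\to0$. On $\Omega$ we also have $\E_Um\le2+C\delta_N$. Together these give $m\to2$ in probability. The last assertion of the theorem is Lemma~\ref{lem:count}.
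\end{proof}

\section{Bounds from two copies}\label{sec:two}

The first lemma holds for every state of definite parity. It rests on a cancellation similar to the one behind the sum-of-squares certificate of Hastings and O'Donnell \cite{HO22}.

\begin{lemma}[Small angles]\label{lem:small}
For every unit vector $\psi$ of definite parity and $0\le\theta\le\pi/8$,
\begin{equation}
\chi(\theta)-\cos^N\theta\le C(1+N\theta^2)^4\sqrt{\lambda/N}\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $c=\cos\theta$, $s=\sin\theta$ and $t=1+N\theta^2$. Since $\chi\le1\le\lambda$, we may assume that $t^2\le\sqrt N/4$. Let $\vev{\cdot}_2$ denote the expectation in $\psi$ of the second copy only, and let
\begin{equation}
Y=\vev{V_\theta}_2=\sum_{|S|\ \mathrm{even}}y_S\gamma_S\,,\qquad y_S=c^{N-|S|}s^{|S|}\vev{\psi|\gamma_S|\psi}\,.
\end{equation}
Put $\cE_j=\sum_{|T|=j}\|Y_{[T]}\psi\|^2$. By Cauchy--Schwarz,
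\begin{equation}\label{eq:E1}
\chi(\theta)-c^N\le\sum_kk\,c^{N-k}s^kB_k=\sum_{|T|=1}\vev{\psi|Y_{[T]}|\psi}\le\sqrt{N\cE_1}\,.
\end{equation}

The sum of $(-1)^{|T|-1}|T|$ over the subsets $T$ of a set is $1$ if the set is a singleton, and $0$ otherwise. Hence
\begin{equation}
\sum_T(-1)^{|T|-1}|T|\,Y_{[T]}^2=\sum_{|S\cap S'|=1}y_Sy_{S'}\gamma_S\gamma_{S'}=0\,,
\end{equation}
because the monomials in each term anticommute. It follows that $\cE_1\le\sum_{j\ \mathrm{even}}j\,\cE_j$.

To bound $\cE_j$, use the identity $s\alpha_a\beta_a=s(s+c\alpha_a\beta_a)(c+s\alpha_a\beta_a)$. For $|T|=j$, it gives
\begin{equation}
Y_{[T]}=s^j\Big\langle\prod_{a\in T}(s+c\,\alpha_a\beta_a)\,V_\theta\Big\rangle_2\,.
\end{equation}
Let $\xi_S=\|(1\otimes\langle\psi|\gamma_S)V_\theta\Xi\|$. Expanding the product gives $\|Y_{[T]}\psi\|\le\theta^j\sum_{S\subseteq T}\theta^{j-|S|}\xi_S$, and Eq.~\eqref{eq:bessel} gives $\sum_{|S|=i}\xi_S^2\le\lambda_i$. A set of size $i$ lies in at most $N^{j-i}$ sets of size $j$. So
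\begin{equation}
\cE_j\le(2\theta^2)^j\sum_{i=0}^j(N\theta^2)^{j-i}\lambda_i\le(2t^2/N)^j\max_{i\le j}\lambda_i\,.
\end{equation}
By Lemma~\ref{lem:basic}(c), $\cE_2\le8t^4\lambda/N^2$, and $\cE_j\le4(2t^2/\sqrt N)^j$ for even $j\ge4$. Summing gives $\cE_1\le Ct^8\lambda/N^2$, and Eq.~\eqref{eq:E1} completes the proof.
\end{proof}

The second lemma uses the eigenvalue equation. It is a positive commutator argument in the spirit of \cite{Kat68}. Its proof uses Lemmas~\ref{lem:compare} and \ref{lem:derivs}(a), which do not depend on this section.

\begin{lemma}[Large angles]\label{lem:large}
With probability $1-o(1)$, every even unit eigenvector of $H$ with eigenvalue $E\ne0$ satisfies
\begin{equation}
\chi(\theta)\le\frac{CN}{E^2\theta^2}\,,\qquad N^{-1/2}\le\theta\le\pi/8\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $V=V_\theta$, $c=\cos2\theta$ and $s=\sin2\theta$, so that $V^\dagger\alpha_aV=c\alpha_a+s\beta_a$. Substituting $c\alpha+s\beta$ for $\gamma$ in $H$ gives $\sum_{j=0}^4c^{4-j}s^jK_j$, where $K_j$ has degree $j$ in $\beta$. Here $K_0=H\otimes1$ and $K_4=1\otimes H$. Let $X_\pm=\sum_{j=1}^3c^{4-j}(\pm s)^jK_j$ and $\mu=(c^4+s^4)E$. Then
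\begin{equation}
(K_0-\mu)V\Xi=VX_+\Xi\,,\qquad(K_0-\mu)V^\dagger\Xi=V^\dagger X_-\Xi\,.
\end{equation}
Pairing the first identity with $\Xi$ gives $(E-\mu)\chi=\vev{\Xi|VX_+|\Xi}$. Pairing the second with $X_+\Xi$ then gives
\begin{equation}\label{eq:shift}
(E-\mu)^2\chi(\theta)=\vev{\Xi|X_-VX_+|\Xi}-\vev{\Xi|V[K_0,X_+]|\Xi}\,.
\end{equation}
We claim that, with probability $1-o(1)$, all even unit vectors $\psi$ satisfy
\begin{equation}\label{eq:Kbounds}
\|K_1\Xi\|,\ \|K_2\Xi\|,\ \|K_3\Xi\|,\ \|[K_0,K_1]\Xi\|\le C\sqrt N\,,\qquad\|[K_0,K_2]\|,\ \|[K_0,K_3]\|\le CN\,.
\end{equation}
Given this, the right side of Eq.~\eqref{eq:shift} is at most $C(N\theta^2+\sqrt N\theta)\le CN\theta^2$. Since $|E-\mu|=\frac12|E|\sin^24\theta\ge|E|\theta^2$, the lemma follows.

To prove the claim, note that
\begin{equation}
2K_1=[K_0,\Lambda]=\sum_a[H,\gamma_a]\Pi\otimes\gamma_a\,,\qquad
-2K_3=[K_4,\Lambda]=\sum_a\gamma_a\Pi\otimes[H,\gamma_a]\,.
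\end{equation}
The four bounds that involve $K_1$ or $K_3$ follow from Lemma~\ref{lem:derivs}(a) with $k=1,2$. For the three vectors we use Eq.~\eqref{eq:bessel} with $\lambda_1\le2$, and for $[K_0,K_3]$ we use Cauchy--Schwarz.

Next, $K_2=6\sum J_{abcd}\,\gamma_c\gamma_d\otimes\gamma_a\gamma_b$. View $J$ as an $N^2\times N^2$ matrix. It is an average of $24$ matrices, each with independent Gaussian entries of variance $N^{-3}$, so $\|J\|\le CN^{-1/2}$ with probability $1-o(1)$. The Gram matrix $\mathsf G$ of the vectors $\gamma_a\gamma_b\psi$, $a\ne b$, satisfies $|\mathsf G|^2\le C(B_4+NB_2+N^2)\le CN^2$. Hence $\|K_2\Xi\|^2\le36\|J\|^2|\mathsf G|^2\le CN$.

Finally, in the notation of Section~\ref{sec:classical}, we have $[K_0,K_2]\ll2\nabla h(z)\cdot\nabla h(z+z')$, where $z$ and $z'$ stand for $\alpha$ and $\beta$. At $z=z'=\mathbf1$ this is at most $C\kappa^2N$ in absolute value, so Lemma~\ref{lem:compare} gives the remaining bound.
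\end{proof}

\section{Comparison with a classical flow}\label{sec:classical}

Let $\cL X=i[H,X]$, $X(t)=e^{t\cL}X$ and $\gamma_a^{(k)}=\cL^k\gamma_a$. For a family of operators $X=(X_a)$, let $\|X\|_c=\|\sum_aX_a^\dagger X_a\|^{1/2}$. We write $\partial_I$ for $\partial/\partial g_I$, and $\partial_v=\sum_Iv_I\partial_I$.

For nonnegative random variables, $X_N\lesssim a_N$ means that $\|X_N\|_{L^{rN}}\le C_ra_N$ for every fixed $r\ge1$. This relation is preserved by sums, products, positive powers, and maxima of polynomially many variables with the same constants. It implies that $X_N\le Ca_N$ with probability at least $1-e^{-N}$.

We bound operators by replacing the fermions with commuting variables in the Wick expansion. Such comparisons of Gaussian moments go back at least to \cite{HT99}, and a comparison of the SYK model with classical dynamics is used in \cite{CZZ26}.

\begin{definition}[Majorants]
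Let $f(g,z)$ be a polynomial, where $z\in\R^N$. We write $X\ll f$ if $X$ is a sum of terms $c\,m(g)\,\gamma_{a_1}\cdots\gamma_{a_r}$, with $c\in\mathbb C$, with $m$ a monomial, and with all lengths $r$ of the same parity, such that $f-\sum|c|\,m(g)\,z_{a_1}\cdots z_{a_r}$ has nonnegative coefficients.
\end{definition}

Majorants respect sums, products and the derivatives $\partial_I$. Let $[X,X']_\pm$ be the anticommutator if both operators are odd, and the commutator otherwise. Moving one word through another produces, for each pair of equal letters, $\pm2$ times a word with that pair deleted. So
\begin{equation}\label{eq:bracket}
X\ll f\,,\quad X'\ll f'\qquad\Longrightarrow\qquad[X,X']_\pm\ll2\,\nabla f\cdot\nabla f'\,,
\end{equation}
where $\nabla$ is the gradient in $z$.

Let $\kappa=1+N^{-1/2}\|g\|_{\rm inj}$, where $\|g\|_{\rm inj}$ is the norm of $g$ as a four-linear form on $\R^N$. A net argument and Gaussian concentration give $\|\kappa\|_{L^p}\le C(1+\sqrt{p/N})$. Let $\mathbf1=(1,\dots,1)$.

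\begin{lemma}[Comparison]\label{lem:compare}
Fix $k\ge1$. Let $\mathbf X=(X_{ij})$ be a matrix of operators with at most $N^4$ rows and columns, and let $X_{ij}\ll f_{ij}$. Suppose that the scalar matrix $f=(f_{ij}(g,\mathbf1))$ satisfies $\|f\|\le a\kappa^k$ for all $g$. Then $\|\mathbf X\|\lesssim a$. Moreover, for $N\ge k$, we have $\|\mathbf X\|\le C_1^ka$ with probability at least $1-e^{-N}$, where $C_1$ does not depend on $k$. The same holds for operators on two copies of the system.
\end{lemma}

\begin{proof}
Every monomial in $g$ has nonnegative expectation, and every word in the Majorana operators has trace at most $2^N$ in absolute value. Expanding the trace therefore gives, for every integer $p\ge1$,
\begin{equation}
\E\|\mathbf X\|^{2p}\le\E\tr(\mathbf X^\dagger\mathbf X)^p\le2^N\,\E\tr(f^{\mathsf T}f)^p\le2^NN^4a^{2p}\,\E\kappa^{2kp}\,.
\end{equation}
For the first claim, take $p=\lceil rN\rceil$. For the second, take $p=\lceil N/k\rceil$. Then $N\le kp\le2N$, so the right side is at most $C^Na^{2p}$ with an absolute constant $C$, and Markov's inequality applies.
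\end{proof}

We have $H\ll h$, where $h=N^{-3/2}\sum g_{abcd}z_az_bz_cz_d$. In particular $\|H\|\lesssim N$. Let $\cD=2\nabla h\cdot\nabla$. By Eq.~\eqref{eq:bracket}, $X\ll f$ implies $\cL X\ll\cD f$. So
\begin{equation}
\gamma_a^{(k)}\ll y_a^k\coloneqq\cD^kz_a\,.
\end{equation}
The vector field $2\nabla h$ is given by a trilinear map of norm at most $8\kappa/N$. The vector $y^k$ is a sum of $(2k-1)!!$ trees, each of which composes $k$ copies of this map and has $2k+1$ leaves equal to $z$. Hence, at $z=\mathbf1$,
\begin{equation}\label{eq:tree}
|y^k|\le(16\kappa)^kk!\sqrt N\,,\qquad|\partial_1\cdots\partial_j\,y^k|\le C_{j,k}\,\kappa^kN^{(1-j)/2}\,,
\end{equation}
where $\partial_1,\dots,\partial_j$ are derivatives along any unit vectors in $z$ or in $g$. Indeed, each derivative replaces a leaf of norm $\sqrt N$, or a copy of $g$ whose norm was bounded by $\kappa\sqrt N$, with an object of norm at most one.

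\begin{lemma}[Time derivatives]\label{lem:derivs}
Fix $k\ge0$ and $\delta>0$.
\begin{enumerate}
\item[(a)] $\|\gamma^{(k)}\|_c\lesssim\sqrt N$. With probability $1-o(1)$, $\|\gamma^{(k)}\|_c\le C_0^kk!\sqrt N$, where $C_0$ does not depend on $k$.
\item[(b)] $\max_a\|\gamma_a^{(k)}\|\lesssim N^\delta$.
\item[(c)] $\sup_{|v|=1}\|\partial_v\gamma^{(k)}\|_c\lesssim N^{-3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Eq.~\eqref{eq:tree} and Lemma~\ref{lem:compare}. The group $e^{t\cL}$ is isometric for both $\|\cdot\|$ and $\|\cdot\|_c$. In either norm we therefore have $\|\cL Y\|^2\le4\|Y\|\|\cL^2Y\|$ \cite{KR70}, and by iteration
\begin{equation}\label{eq:LK}
\|\cL^jY\|\le C_r\|Y\|^{1-j/r}\|\cL^rY\|^{j/r}\,,\qquad0\le j\le r\,.
\end{equation}
Part (b) follows by taking $Y=\gamma_a$, $j=k$ and $r$ large, and using (a).

For (c), let $H_v=N^{-3/2}\sum_Iv_I\Gamma_I$. The family $\partial_v\gamma^{(k)}$ is a sum of $k$ terms $\cL^jY$, where $Y_a=i[H_v,\gamma_a^{(l)}]$ and $j+l=k-1$. By Eq.~\eqref{eq:LK} with $r=4k$, it suffices to show that, uniformly in $|v|=1$,
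\begin{equation}
\|\cL^rY\|_c\lesssim1\qquad\text{and}\qquad\|Y\|_c\lesssim1/N\,.
\end{equation}

For the first bound, write $\cL^rY_a=\sum_IX_{aI}v_I$. By Eq.~\eqref{eq:bracket}, $X_{aI}\ll\partial_Iy_a^{r+l+1}$. So the matrix $(X_{aI})$ has norm $\lesssim1$, by Eq.~\eqref{eq:tree} and Lemma~\ref{lem:compare}.

The second bound uses the fermionic signs. Let $\delta_bX=[\gamma_b,X]_\pm$. Moving the four letters of each $\Gamma_I$ to the right of $\gamma_a^{(l)}$ gives
\begin{equation}
Y_a=\sum_{m=1}^4\ \sum_{b_1,\dots,b_m}\big(\delta_{b_1}\cdots\delta_{b_m}\gamma_a^{(l)}\big)\,Q_{b_1\dots b_m}\,.
\end{equation}
Here $Q_{b_1\dots b_m}$ is homogeneous of degree $4-m$, and the squares of all the coefficients of all these operators sum to at most $CN^{-3}$. Lemma~\ref{lem:basic}(c) gives $\|Q\|_c^2\le CN^{-2}$. For each $m$, the matrix in parentheses has rows indexed by $a$ and columns by $(b_1,\dots,b_m)$. It is majorized by $2^m$ times the matrix of $m$-th derivatives of $y^l$ in $z$. By Eq.~\eqref{eq:tree}, the latter is a row of $N^{m-1}$ square blocks, each of norm at most $C\kappa^lN^{(1-m)/2}$. So its norm is at most $C\kappa^l$, and Lemma~\ref{lem:compare} completes the proof.
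\end{proof}

For an $N\times N$ matrix $A$, define
\begin{equation}
M_A(t,s)=\frac1N\sum_{a,b}A_{ab}\,\gamma_a(t)\gamma_b(s)\,,\qquad M_A^{jk}=\frac1N\sum_{a,b}A_{ab}\,\gamma_a^{(j)}\gamma_b^{(k)}\,.
\end{equation}
So $M_A^{jk}$ is a derivative of $M_A(t,s)$ at the origin. For Hermitian families $X$ and $Y$ we have
\begin{equation}\label{eq:rowcol}
\Big\|\sum_{a,b}A_{ab}X_aY_b\Big\|\le\|A\|\,\|X\|_c\|Y\|_c\,.
\end{equation}
The next lemma says that, inside such averages, fermions with unrelated indices anticommute.

\begin{lemma}[Reordering]\label{lem:reorder}
Fix $m$ and orders $j_1,k_1,\dots,j_m,k_m$. Let $A_1,\dots,A_m$ be deterministic matrices whose entrywise absolute values have operator norm at most one. Let $w$ be the product of the $2m$ factors $\gamma_{a_i}^{(j_i)},\gamma_{b_i}^{(k_i)}$ in any fixed order in which each $a_i$ precedes $b_i$. Then
\begin{equation}
\Big\|N^{-m}\sum_{a_1,b_1,\dots,a_m,b_m}\ \prod_{i=1}^m(A_i)_{a_ib_i}\,w-\sigma\,M_{A_1}^{j_1k_1}\cdots M_{A_m}^{j_mk_m}\Big\|\lesssim\frac1N\,,
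\end{equation}
where $\sigma$ is the sign of the permutation that brings the factors to the order $a_1,b_1,\dots,a_m,b_m$.
\end{lemma}

\begin{proof}
We reach this order by exchanging adjacent factors from different pairs. Each exchange changes the sign and produces an error term, in which the two factors are replaced by their anticommutator. By Eq.~\eqref{eq:bracket}, the anticommutator is majorized by an entry of a matrix $2(\nabla y^j)(\nabla y^k)^{\mathsf T}$, whose norm is at most $C\kappa^C$. The majorant of the error is thus $N^{-m}$ times a product of $m-1$ bilinear forms of norm at most $C\kappa^C$, each evaluated on two of the vectors $y^l$. By Eq.~\eqref{eq:tree}, it is at most $C\kappa^C/N$ in absolute value. Now apply Lemma~\ref{lem:compare}.
\end{proof}

Let $\cO$ be the set of real antisymmetric orthogonal $N\times N$ matrices. It is a single orbit under conjugation by $\mathrm O(N)$, and its convex hull is the set of real antisymmetric contractions. We write $G=M_{\mathrm{Id}}$, and $P_A=M_{iA}$ for real antisymmetric $A$.

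\begin{lemma}[Uniformity]\label{lem:uniform}
Let $\pi_A$ be a fixed noncommutative polynomial in the operators $G^{jk}$ and $P_A^{jk}$, and let $F_A=\Top(\pi_A)$. Then $\E F_A$ is the same for all $A\in\cO$, and
\begin{equation}
\E\sup_{A\in\cO}|F_A-\E F_A|\to0\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ implement $O\in\mathrm O(N)$. Conjugation by $U$ maps the operators $G$ and $P_A$ built from $H$ to the operators $G$ and $P_{OAO^{\mathsf T}}$ built from $UHU^\dagger$. This proves the first claim.

By Eq.~\eqref{eq:rowcol} and Lemma~\ref{lem:derivs},
\begin{equation}
\sup_{\|A\|\le1}\|M_A^{jk}\|\lesssim1\,,\qquad\sup_{\|A\|\le1}\ \sup_{|v|=1}\|\partial_vM_A^{jk}\|\lesssim N^{-5/4}\,.
\end{equation}
So $F_A$ is Lipschitz in $A$ with constant $\lesssim1$, and $\sup_A|\nabla_gF_A|\lesssim N^{-5/4}$. We may therefore replace $\cO$ by a $1/N$-net $\mathcal N\subset\cO$ in operator norm, with $|\mathcal N|\le(3N)^{N^2}$.

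We now use the Maurey--Pisier argument \cite{Pis86}. Let $g'$ be an independent copy of $g$. For each $\theta$, the point $g\cos\theta+g'\sin\theta$ and its derivative in $\theta$ are independent standard Gaussian vectors. Integrating over $0\le\theta\le\pi/2$ gives
\begin{align}
\E\max_{A\in\mathcal N}|F_A-\E F_A|&\le\frac\pi2\,\E\max_{A\in\mathcal N}|g'\cdot\nabla_gF_A(g)|\nonumber\\
&\le C\sqrt{\log(2|\mathcal N|)}\ \E\max_{A\in\mathcal N}|\nabla_gF_A|\le CN^{-1/4}\sqrt{\log N}\,.
\end{align}
This proves the second claim.
\end{proof}

The set $\cO$ contains a signed permutation matrix $A_0$. Let $X_A$ be the commutator of any two of the operators $G^{jk},P_A^{jk}$. Lemma~\ref{lem:reorder} gives $\|X_{A_0}\|\lesssim1/N$. This family of operators is closed under adjoints, so Lemma~\ref{lem:uniform} applies to $X_A^\dagger X_A$ and gives
\begin{equation}\label{eq:commute}
\sup_{A\in\cO}\|X_A\|\to0\quad\text{in probability.}
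\end{equation}

\section{Bound on quadratic order}\label{sec:order}

In this section we prove Theorem~\ref{thm:eth}. Let
\begin{equation}
R(t,s)=\tfrac12\big(G(t,s)+G(s,t)\big)\,,\qquad\Sigma(t,s)=\tfrac12\big(G(t,s)^3+G(s,t)^3\big)\,.
\end{equation}
The equation in the next lemma is the retarded Schwinger--Dyson equation of the physics literature \cite{SY93,MS16,EKSS17}. We need it in operator norm, because our states depend on the couplings in an uncontrolled way.

\begin{lemma}[Dyson equation]\label{lem:dyson}
For every fixed $k$, the $k$-th derivative at $t=0$ of
\begin{equation}\label{eq:dyson0}
\partial_tR(t,0)+16\int_0^t\Sigma(t,s)R(s,0)\,ds
\end{equation}
tends to zero in expected operator norm.
\end{lemma}

\begin{proof}
Let $\cL_I=i[\Gamma_I,\cdot\,]$. Then $\partial_tR(t,0)=\sum_Ig_Iu_I(t)$, where
\begin{equation}
u_I(t)=\tfrac12N^{-5/2}\sum_{a\in I}\big\{e^{t\cL}\cL_I\gamma_a,\gamma_a\big\}\,.
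\end{equation}
For distinct $a,b,c,d$, write $\tau=\gamma_b\gamma_c\gamma_d$, so that $[\gamma_a\tau,\gamma_a]=-2\tau$. The index $a$ can occupy four positions in $I$, so Duhamel's formula gives
\begin{equation}\label{eq:div}
\sum_I\partial_Iu_I(t)=\frac4{N^4}\sum_{a,b,c,d\ \mathrm{distinct}}\int_0^t\big\{[\gamma_a(s)\tau(s),\tau(t)],\gamma_a\big\}\,ds\,.
\end{equation}
Each Taylor coefficient of the integrand is a combination of words with eight factors, in which each index occurs twice. By Lemma~\ref{lem:derivs}(b), removing the restriction to distinct indices changes each averaged coefficient by $\lesssim N^{-1/2}$. We can then apply Lemma~\ref{lem:reorder}. It turns the integrand into $\{\gamma_a(s),\gamma_a\}\{\tau(s),\tau(t)\}$, and the averages of these two factors into $2R(s,0)$ and $-2\Sigma(t,s)$. So the Taylor coefficients of Eq.~\eqref{eq:div} agree with those of $-16\int_0^t\Sigma(t,s)R(s,0)\,ds$, up to errors $\lesssim N^{-1/2}$.

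Let $u_I$ now denote the $k$-th derivative of $u_I(t)$ at zero. It remains to show that the Hermitian operator
\begin{equation}
\Theta=\sum_I(g_Iu_I-\partial_Iu_I)
\end{equation}
is small. We use two bounds on families indexed by $I$:
\begin{equation}\label{eq:two}
\|u\|_c\lesssim N^{-1}\,,\qquad\|\partial\Theta\|_c\lesssim N^{-1/2}\,.
\end{equation}
For the first, Eq.~\eqref{eq:bracket} majorizes $u_I$ by a bounded number of terms $CN^{-5/2}(\partial y_b^i/\partial z_a)\,y_c^jy_d^l$, where $(a,b,c,d)$ is a permutation of $I$. By Eq.~\eqref{eq:tree}, each of the three factors has Euclidean norm at most $C\kappa^k\sqrt N$. For the second, we expand all brackets as products. This majorizes $\Theta$ by a fixed polynomial in the overlaps $y^i\cdot y^j/N$. By Eq.~\eqref{eq:tree}, its gradient in $g$ has norm at most $C\kappa^CN^{-1/2}$. In both cases Lemma~\ref{lem:compare} applies.

Let $\rho=e^{\beta\Theta}/\tr e^{\beta\Theta}$ with $\beta=N^{5/4}$. The entropy of $\rho$ is at most $N$, so $\Top(\Theta)\le\tr(\rho\Theta)+N/\beta$. Gaussian integration by parts gives
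\begin{equation}
\E\tr(\rho\Theta)=\E\sum_I\tr\big((\partial_I\rho)\,u_I\big)\,.
\end{equation}
Each term on the right equals $\beta\,(\partial_I\Theta,u_I)_\rho$, where
\begin{equation}
(X,Y)_\rho=\int_0^1\tr(\rho^rX\rho^{1-r}Y)\,dr-\tr(\rho X)\tr(\rho Y)\,.
\end{equation}
On Hermitian operators this form is positive semidefinite, and $(X,X)_\rho\le\tr(\rho X^2)$. By Cauchy--Schwarz and Eq.~\eqref{eq:two},
\begin{equation}
\E\Top(\Theta)\le N/\beta+\beta\,\E\big[\|\partial\Theta\|_c\|u\|_c\big]\le CN^{-1/4}\,.
\end{equation}
The same holds for $-\Theta$. Since $\|\Theta\|\le\Top(\Theta)+\Top(-\Theta)+|2^{-n}\tr\Theta|$, it remains to bound the normalized trace. It has mean zero, and its variance is $O(1/N)$ by Eq.~\eqref{eq:two} and the Gaussian Poincar\'e inequality.
\end{proof}

The next lemma uses the dimension of the Hilbert space. We need the following consequence of Lieb's concavity theorem \cite{Tro12}: for Hermitian $m\times m$ matrices $Y_i$ and independent standard Gaussians $\zeta_i$,
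\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(\sum_i\zeta_iY_i-\frac12\sum_iY_i^2\Big)\le m\,.
\end{equation}

\begin{lemma}[Dimension bound]\label{lem:entropy}
Let $c=(c_{jk})$ be a fixed finite Hermitian matrix, and let $s_{jk}=\Rea c_{jk}$. Then, in probability,
\begin{equation}\label{eq:entropy}
\sup_{A\in\cO}\ \Top\Big(\frac12\sum_{j,k}c_{jk}P_A^{jk}-\sum_{j,k,l,m}s_{jk}s_{lm}G^{jl}G^{km}\Big)\le1+o(1)\,.
\end{equation}
\end{lemma}

\begin{proof}
The operators $Y_{ab}=i\sum_{j,k}c_{jk}(\gamma_a^{(j)}\gamma_b^{(k)}-\gamma_b^{(j)}\gamma_a^{(k)})$ are Hermitian, and
\begin{equation}
N\sum_{j,k}c_{jk}P_A^{jk}=\sum_{a<b}A_{ab}Y_{ab}\,.
\end{equation}
Let $Q=\frac1{4N^2}\sum_{a,b}Y_{ab}^2$. Lemma~\ref{lem:reorder} lets us replace $Y_{ab}$ in this sum by $2i\sum s_{jk}\gamma_a^{(j)}\gamma_b^{(k)}$. It shows that $Q$ equals the second sum in Eq.~\eqref{eq:entropy}, up to an error $\lesssim1/N$.

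Let $F(A)=\E\Top(\sum c_{jk}P_A^{jk}-Q)$. This is a convex function of the antisymmetric matrix $A$. It is invariant under conjugation by $\mathrm O(N)$, and $F(0)\le0$. Let $\zeta$ be an antisymmetric Gaussian matrix, independent of $H$, with entries of variance $1/N$. Eq.~\eqref{eq:tropp} and Jensen's inequality give $\E F(\zeta)\le N^{-1}\log2^n\le1$.

Write the polar decomposition as $\zeta=AB$, with $A\in\cO$ and $B\ge0$. The stabilizer of $A$ acts irreducibly on $\R^N$, so $\E[B\mid A]=\sigma_N\,\mathrm{Id}$. The semicircle law gives $\sigma_N\to8/(3\pi)>\frac12$. By Jensen's inequality $F(\sigma_NA)\le1$, and by convexity $F(A/2)\le1$. Lemma~\ref{lem:uniform} now gives the claim.
\end{proof}

By Eq.~\eqref{eq:commute}, the operators $G$ and $P_A$ become scalar kernels in the limit. The last lemma concerns such kernels. Powers and products of kernels are pointwise, except under a trace. The order $\preceq$ is the positive semidefinite order, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

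\begin{lemma}[Decay of order]\label{lem:kernel}
Let $G$ and $P$ be smooth kernels on $\R^2$, with $P$ real, $G(t,t)=1$ and $\pm P\preceq G$. Let $R=\Rea G$ and $\Sigma=\Rea G^3$, and suppose that, for all $t$ and $u$,
\begin{equation}\label{eq:dyson}
\partial_tR(t,u)=-16\int_u^t\Sigma(t,s)R(s,u)\,ds\,.
\end{equation}
Suppose also that $R(t,s)=\vev{r(t),r(s)}$ and $P(t,s)=\vev{r(t),\widetilde Pr(s)}$, for vectors $r(t)$ in a real Hilbert space and an operator $\widetilde P$ with $\|\widetilde P\|_2\le8$. Then, for all $T\ge1$,
\begin{equation}
\frac1T\int_0^TP(t,t)^2\,dt\le9\,T^{-1/8}\,.
\end{equation}
\end{lemma}

\begin{proof}
By the Schur product theorem, $\Sigma\succeq0$. Fix $u\in[0,T]$. Multiply Eq.~\eqref{eq:dyson} by $2R(t,u)$ and integrate over $t\in[u,T]$. This gives
\begin{equation}
16\iint_{[u,T]^2}R(t,u)\Sigma(t,s)R(s,u)\,dt\,ds=1-R(T,u)^2\le1\,.
\end{equation}
The same bound holds on $[0,u]^2$. By the triangle inequality for the form $\Sigma$, the integral over $[0,T]^2$ is at most $\frac14$.

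View the kernels as operators on $L^2([0,T],dt/T)$. Then $\tr R=\tr\Sigma=1$, and averaging over $u$ gives $\tr(R\Sigma R)\le1/(4T^2)$. By Cauchy--Schwarz,
\begin{equation}
\frac1{T^2}\iint_{[0,T]^2}\Sigma(t,s)R(t,s)\,dt\,ds=\tr(\Sigma R)\le\frac1{2T}\,.
\end{equation}

If $\pm X\preceq X'$ and $\pm Y\preceq Y'$, then $\pm XY\preceq X'Y'$. This follows from the Schur product theorem and the identity
\begin{equation}
2(X'Y'\pm XY)=(X'+X)(Y'\pm Y)+(X'-X)(Y'\mp Y)\,.
\end{equation}
Hence $\pm P^3\preceq G^3$. Since $P$ is real, taking real parts gives $\pm P^3\preceq\Sigma$ and $\pm P\preceq R$. So $P^4\preceq\Sigma R$. Testing this against the constant function gives
\begin{equation}
\|P\|_2^4\le\frac1{T^2}\iint_{[0,T]^2}P(t,s)^4\,dt\,ds\le\frac1{2T}\,.
\end{equation}

It remains to pass to the diagonal. Let $\mathsf r$ be the map $f\mapsto\frac1T\int_0^Tf(t)r(t)\,dt$. Then $R=\mathsf r^*\mathsf r$, $P=\mathsf r^*\widetilde P\mathsf r$ and $\|\mathsf r\|_2=1$. Let $Q$ be the spectral projection of $R$ onto $[\delta,\infty)$. It has rank at most $1/\delta$, so
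\begin{equation}
\frac1T\int_0^T|P(t,t)|\,dt\le\|P\|_1\le\|QP\|_1+\|(1-Q)\mathsf r^*\|\,\|\widetilde P\|_2\|\mathsf r\|_2\le\frac{\|P\|_2}{\sqrt\delta}+8\sqrt\delta\,.
\end{equation}
Take $\delta=T^{-1/4}$, and use $|P(t,t)|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $\delta_N=\sup\|P_A(0,0)\psi\|$, where the supremum is over $A\in\cO$ and unit eigenvectors $\psi$. We first show that every eigenvector has $\lambda\le4N\delta_N$. Let $u=(u_{ab})_{a<b}$ be a real unit vector, and extend it to an antisymmetric matrix. Its singular values come in equal pairs $\sigma_1,\dots,\sigma_n$, with $\sum\sigma_j^2=1$. Split the matrix at a threshold $\sigma$. The part with $\sigma_j\le\sigma$ is $\sigma$ times a convex combination of elements of $\cO$. The other part gives an operator of norm $\sum_{\sigma_j>\sigma}\sigma_j\le1/\sigma$. Hence
\begin{equation}
\Big\|\sum_{a<b}u_{ab}\gamma_a\gamma_b\psi\Big\|\le\inf_{\sigma>0}\Big(\frac{N\delta_N\sigma}2+\frac1\sigma\Big)=\sqrt{2N\delta_N}\,.
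\end{equation}
Complex coefficients cost a factor $2$ in $\lambda$. So it suffices to show that $\delta_N\to0$ in probability.

Suppose instead that $\Pr[\delta_N>\delta]>\delta$ along a subsequence, for some $\delta>0$. Consider Lemma~\ref{lem:derivs}(a), Eq.~\eqref{eq:commute}, Lemma~\ref{lem:dyson}, and Lemma~\ref{lem:entropy} for rational $c$. These form a countable list of asymptotic statements that hold in probability. Put all the models on one probability space, and pass to a further subsequence along which the statements hold almost surely. With positive probability, $\delta_N>\delta$ infinitely often. So there is a deterministic sequence of Hamiltonians that satisfies all the statements, together with matrices $A_N\in\cO$ and unit eigenvectors $\psi_N$ such that $\|P_{A_N}(0,0)\psi_N\|>\delta$. Since $\psi_N$ is an eigenvector,
\begin{equation}\label{eq:contra}
\Big\|\frac1T\int_0^TP_{A_N}(t,t)^2\,dt\Big\|\ge\delta^2\qquad\text{for every }T\,.
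\end{equation}

Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences of operators, modulo the sequences that tend to zero in norm. Let $G(t,s),P(t,s)\in\mathfrak A$ be the classes of $G(t,s)$ and $P_{A_N}(t,s)$. Time evolution preserves $\|\cdot\|_c$. So Eq.~\eqref{eq:rowcol} and Lemma~\ref{lem:derivs}(a) show that these functions are smooth, with
\begin{equation}\label{eq:analytic}
\|\partial_t^j\partial_s^kG(t,s)\|\,,\ \|\partial_t^j\partial_s^kP(t,s)\|\le C_0^{j+k}j!\,k!
\end{equation}
at all real times. They are therefore real analytic, which has two consequences.
\begin{itemize}
\item All their values lie in the $C^*$-algebra $\mathfrak B$ generated by their Taylor coefficients at the origin. This algebra is commutative by Eq.~\eqref{eq:commute}.
\item By Lemma~\ref{lem:dyson}, the expression \eqref{eq:dyson0} vanishes in $\mathfrak A$ for all $t$. Conjugating by the sequence of unitaries $e^{iuH}$ gives Eq.~\eqref{eq:dyson} for all $t$ and $u$.
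\end{itemize}

Apply any character of $\mathfrak B$, and keep the names $G,P,R,\Sigma$ for the resulting scalar kernels. We check the remaining hypotheses of Lemma~\ref{lem:kernel}. Clearly $G(t,t)=1$, and $\pm P\preceq G$ because $\mathrm{Id}\pm iA_N\ge0$. Choose vectors $r(t)$ in a real Hilbert space with Gram kernel $R$. By Eq.~\eqref{eq:analytic}, the map $r$ is real analytic. Let $r_j$ be its $j$-th derivative at zero.

The matrices of derivatives satisfy $0\le(G^{jl})\le2(R^{jl})$. So Lemma~\ref{lem:entropy} gives
\begin{equation}
\frac12\sum_{j,k}c_{jk}P^{jk}\le1+4\Big\|\sum_{j,k}(\Rea c_{jk})\,r_j\otimes r_k\Big\|^2
\end{equation}
for all rational Hermitian $c$, and by continuity for all Hermitian $c$. Optimizing over real multiples of $c$,
\begin{equation}
\Big|\sum_{j,k}c_{jk}P^{jk}\Big|\le8\,\Big\|\sum_{j,k}(\Rea c_{jk})\,r_j\otimes r_k\Big\|\,.
\end{equation}
Taking $c$ purely imaginary shows that the Hermitian matrix $(P^{jk})$ is real. Taking $c$ real, the Riesz representation theorem gives a real symmetric operator $\widetilde P$ with $\|\widetilde P\|_2\le8$ and $P^{jk}=\vev{r_j,\widetilde Pr_k}$. By analyticity, $P(t,s)=\vev{r(t),\widetilde Pr(s)}$ at all times. In particular, $P$ is real.

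So Lemma~\ref{lem:kernel} applies at every character of $\mathfrak B$. The norm of $\frac1T\int_0^TP(t,t)^2dt$ in $\mathfrak B$ is therefore at most $9T^{-1/8}$. For large $T$, this contradicts Eq.~\eqref{eq:contra}.
\end{proof}

\section*{Statement of AI Use}
This paper, including its proofs, was produced by an AI system. It has not been independently verified.

\appendix

\section{Counting eigenvalues at nonzero energy density}

We use the following result of Hastings and O'Donnell \cite{HO22}, stated in our normalization. There is a constant $c_0>0$ such that the smallest eigenvalue $E_0$ of $H$ satisfies $E_0\le-c_0N$ with probability $1-o(1)$.

\begin{lemma}\label{lem:count}
For every $\eta>0$ there is $\eps>0$ such that, with probability $1-o(1)$, the even sector has at least $D^{1-\eta}$ eigenvalues below $-\eps N$, and at least $D^{1-\eta}$ above $\eps N$.
\end{lemma}

\begin{proof}
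Let $\psi$ be a ground state of definite parity. Fix $0<w<1$, and let
\begin{equation}
\rho=2^{-n}\sum_Sw^{|S|}\vev{\psi|\gamma_S|\psi}\,\gamma_S\,.
\end{equation}
This is the state obtained from $\psi$ by applying each $\gamma_a$ independently with probability $(1-w)/2$. By Lemma~\ref{lem:basic}(b), $\tr\rho^2\le2^{-n}(1+w^4)^n$.

Let $\Pi_+=(1+\Pi)/2$ and $\eps=c_0w^4/8$. The operators $H$ and $\Pi H$ are homogeneous of degrees $4$ and $N-4$. So, for large $N$,
\begin{equation}
\tr(\rho\,\Pi_+H)=\tfrac12(w^4\pm w^{N-4})E_0\le-2\eps N\,.
\end{equation}
Let $Q$ project onto the even eigenvectors with energy below $-\eps N$. We have $\Pi_+H\ge-\eps N-\|H\|Q$, and $\|H\|\le CN$ with probability $1-o(1)$. Hence $\tr(\rho Q)\ge\eps/C$. By Cauchy--Schwarz,
\begin{equation}
\tr Q\ge(\eps/C)^2\,2^n(1+w^4)^{-n}\,.
\end{equation}
This exceeds $D^{1-\eta}$ if $w$ is small and $N$ is large. The claim for positive energies follows because $-H$ has the same law as $H$.
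\end{proof}

\end{document}
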